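# A Short Proof of Tight Regret Bounds for One-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy Bayesian optimization on an interval with a stationary Gaussian process prior. Scarlett (2018) showed that, under mild conditions on the sample paths, the optimal cumulative regret after $T$ queries is $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. We give short, elementary proofs of both bounds under the same assumptions. The upper bound comes from repeatedly halving a search set around the empirically best point, and needs only Markov's inequality and two geometric series. The lower bound comes from observing that an algorithm can do well on at most one of several nearby translates of a sample path. These proofs also give more. The logarithmic factor disappears, all noise levels are covered, and the lower bound holds with the probability originally claimed, which an erratum had reduced by half.

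## 1 Introduction

In Bayesian optimization (BO), an unknown function $f$ is drawn from a Gaussian process (GP), and an algorithm tries to maximize it from noisy evaluations at adaptively chosen points $x_1,\dots,x_T$. The usual measure of its performance is the *cumulative regret*

$$
R_T=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).
$$

Srinivas et al. (2010) bounded this quantity in terms of the information gain of the kernel. For smooth stationary priors in one dimension, Scarlett (2018) determined its optimal order to within a factor of $\sqrt{\log T}$. This paper gives a simpler proof of Scarlett's result, and closes the remaining gap along the way.

### 1.1 Related Work

Scarlett's upper bound adapts the noiseless elimination method of de Freitas et al. (2012). It maintains confidence bounds on a fine discretization and extends them to unsampled points through changing Lipschitz constants. Early epochs, late epochs and endpoint maximizers are analyzed separately. His lower bound shifts the sample path in one of two directions, reduces optimization to a hypothesis test, and applies Fano's inequality. We keep three of his ideas: resampling in epochs, translating a stationary path, and bounding the information gathered by the regret incurred.

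Later work obtains upper bounds of order $\sqrt T$, up to logarithmic factors, for posterior-based algorithms (Iwazaki, 2025; Takeno and Iwazaki, 2026). For the squared exponential kernel, Zheng (2026) bounds the prior-averaged regret by $O(\sqrt T\log\log T)$. These results rest on localized information gain estimates for particular kernels. They concern other algorithms or criteria, and ours do not imply them. The lower bounds of Shekhar and Javidi (2021) and Zheng (2026) extend Scarlett's testing argument to higher dimensions, for the prior-averaged regret.

Our upper bound is closer to work on continuum-armed bandits. At a fixed noise level, Auer et al. (2007) obtain $O(\sqrt{T\log T})$ regret for nondegenerate maxima by running UCB on a uniform discretization. This is the shortest earlier route to that rate that we know. However, it relies on the analysis of UCB, and visiting every cell of a uniform grid is too costly for the small noise levels that Scarlett's theorem allows. Cope (2009) obtains the rate $\sqrt T$ by stochastic approximation, under concavity-type conditions that are not available here. Our algorithm belongs to the same family as the Geometric Narrowing method of Liu et al. (2024), which uses two-sided growth at the optimum to attain $O(\sqrt{T\log T}\log\log T)$ regret in few batches. Saving logarithms by tolerating more errors at finer scales is familiar from finite-armed bandits (Audibert and Bubeck, 2009; Auer and Ortner, 2010).

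In the lower bound, we compare two functions by Le Cam's method (see Tsybakov, 2009). Comparing many translates is a standard use of stationarity; see, for example, Samorodnitsky and Shen (2013) on the location of the maximum.

### 1.2 Our Results and Their Implications

Let $\sigma^2$ be the noise variance, and write

$$
\psi=\min\{T,\;1+\sigma\sqrt T\}.
$$

**Main Results (Informal).** *Under Scarlett's assumptions on the prior, the optimal regret is of order $\psi$, uniformly over all $T\ge1$ and $\sigma>0$.*

Three observations account for both the shorter proofs and the stronger statements.

- **One case suffices.** After we delete two intervals that cannot contain the maximizer, the instant regret lies between two quadratics, even if the maximizer is an endpoint. All epochs can then be treated alike.
- **Late mistakes are cheap.** Our search sets are nested, so discarding the maximizer from a set of width $w$ costs only $O(w^2)$ per remaining query. We pay for such mistakes in expectation. No confidence bounds are needed, and no logarithm appears.
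- **Successes on different translates are disjoint events.** By stationarity, these events are also equally likely. With $N$ translates, each has probability at most $1/N$. This replaces the hypothesis test and the mutual information calculation, and avoids the loss of a factor of two in probability.

Beyond calculus and elementary probability, we use only the chain rule for KL divergence and Pinsker's inequality.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain is $D=[0,1]$, and $f$ is a separable zero-mean GP with kernel $k$. In round $t$, the algorithm chooses $x_t\in D$ from the past data, possibly at random. It observes $y_t=f(x_t)+z_t$, where the $z_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $f$. The algorithm may depend on $T$, $\sigma$ and the constants below.

We write $\mathbb P_f$ and $\mathbb E_f$ for probability and expectation over the noise and the algorithm's randomness, with $f$ held fixed. The maximizer of $f$ is $x^*$, and the *instant regret* is $r(x)=f(x^*)-f(x)$.

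### 2.2 Technical Assumptions

The assumptions and their numbering follow Scarlett (2018). All constants are deterministic and positive, with $\delta_1,\delta_2,\delta_2'<1$ and $\rho_0<\frac12$.

**Assumption 1.** The kernel $k$ is a stationary kernel on the real line, normalized so that $k(x,x)=1$.

As in Scarlett's lower bound, this lets us regard $f$ as the restriction to $D$ of a stationary process on a larger domain.

**Assumption 2.** With probability at least $1-\delta_1$, both of the following hold.

1. The maximizer $x^*$ is unique, and $r(x')\ge\epsilon$ at every other local maximizer $x'$ of $f$ on $D$, endpoints included.
2. The function $f$ is twice differentiable on $D$, with $|f|\le c_0$, $|f'|\le c_1$ and $|f''|\le c_2$.

The remaining assumptions refer to two kinds of maximizer. In each, the inequalities are required for all $x\in D$ with $|x-x^*|\le\rho_0$.

- *Endpoint type:* $x^*\in\{0,1\}$ and $\underline c_1|x-x^*|\le r(x)\le\overline c_1|x-x^*|$.
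- *Interior type:* $x^*\in(\rho_0,1-\rho_0)$ and $\underline c_2(x-x^*)^2\le r(x)\le\overline c_2(x-x^*)^2$.

**Assumption 3.** Given the event in Assumption 2, the maximizer is of one of these two types with probability at least $1-\delta_2$.

**Assumption 4.** Given the event in Assumption 2, the maximizer is of interior type with probability at least $1-\delta_2'$.

Scarlett's Assumption 4 also contains a Taylor condition at general points, which we do not need.

Put $\underline c=\min\{\underline c_1,\underline c_2\}$ when working under Assumption 3, and $\underline c=\underline c_2$ under Assumption 4. Define

$$
a=\min\{\epsilon,\ \underline c\rho_0^2\},\qquad b=\max\{c_1/\rho_0,\ c_2/2\},\qquad M_0=\{0\}\cup[\rho_0,1-\rho_0]\cup\{1\}.
$$

**Lemma 1.** *Suppose that $f$ satisfies the events in Assumption 2 and in Assumption 3 or 4. Then $x^*\in M_0$, and*

$$
r(x)\ge a(x-x^*)^2\quad\text{for all }x\in D, \tag{1}
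$$

$$
r(x)\le b(x-x^*)^2\quad\text{for all }x\in M_0. \tag{2}
$$

*Proof.* For either type, $x^*\in M_0$, and $r(x)\ge\underline c(x-x^*)^2$ when $|x-x^*|\le\rho_0$. Consider a point that maximizes $f$ on the compact set $\{x\in D:|x-x^*|\ge\rho_0\}$. Either it is at distance exactly $\rho_0$ from $x^*$, or it is another local maximizer of $f$ on $D$. Hence $r\ge a$ on this set, and (1) follows because $|x-x^*|\le1$.

If $x^*$ is interior, then $f'(x^*)=0$, and Taylor's theorem gives $r(x)\le\frac{c_2}{2}(x-x^*)^2$. If $x^*$ is an endpoint, then every other $x\in M_0$ has $|x-x^*|\ge\rho_0$, so $r(x)\le c_1|x-x^*|\le\frac{c_1}{\rho_0}(x-x^*)^2$. This proves (2). ∎

## 3 Upper Bound

**Theorem 1 (Upper Bound).** *Under Assumptions 1, 2 and 3, for every $T\ge1$ and $\sigma>0$ there is an algorithm such that, with probability at least $1-\delta_1-\delta_2$ over $f$,*

$$
\mathbb E_f[R_T]\le C\min\{T,\;1+\sigma\sqrt T\}.
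$$

*The constant $C$ depends only on the constants in the assumptions.*

This implies Theorem 1 of Scarlett (2018), which gives $C(1+\sigma\sqrt{T\log T})$ with the same probability, provided that $\sigma^2\ge c_\sigma/T^{1-\zeta}$ for some constants $c_\sigma,\zeta>0$.

### 3.1 Description of the Algorithm

For $i=0,1,2,\dots$, set

$$
m=\big\lceil\sqrt{32b/a}\,\big\rceil,\qquad \Delta=(\sigma^2/T)^{1/4},\qquad w_i=2^{-i},\qquad K_i=\big\lceil T(\Delta/w_i)^3\big\rceil .
$$

> **Algorithm 1.** Starting from $M_0$, run the following epochs $i=0,1,2,\dots$, and stop as soon as $T$ queries have been made.
>
> 1. Divide $[\min M_i,\ \min M_i+w_i]$ into $m$ closed intervals of equal length. From each interval that meets $M_i$, take its smallest point of $M_i$. Call the resulting set $\mathcal L_i$.
> 2. Query each point of $\mathcal L_i$ exactly $K_i$ times. Let $\hat x_i$ be a point with the largest average observation in this epoch.
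> 3. Set $M_{i+1}=\{x\in M_i:|x-\hat x_i|\le w_i/4\}$.

Whatever the observations, the sets $M_i$ are nonempty, compact and nested, and $M_i$ has diameter at most $w_i$. Also $|\mathcal L_i|\le m$, and each point of $M_i$ is within $w_i/m$ of a point of $\mathcal L_i$.

### 3.2 Auxiliary Lemma

The events in Assumptions 2 and 3 hold together with probability at least $1-\delta_1-\delta_2$. For the rest of this section, fix an $f$ that satisfies them.

Let $\mathcal B_i$ be the event that epoch $i$ is completed and discards the maximizer, meaning that $x^*\in M_i\setminus M_{i+1}$.

**Lemma 2.** *With $A=15(64/a)^6$, we have $\mathbb P_f[\mathcal B_i]\le Am(\Delta/w_i)^3$.*

*Proof.* Condition on the history before epoch $i$. We may suppose that $x^*\in M_i$ and that enough queries remain to complete the epoch.

Some $x'\in\mathcal L_i$ is within $w_i/m$ of $x^*$, so (2) gives $r(x')\le aw_i^2/32$. On $\mathcal B_i$ we have $|\hat x_i-x^*|>w_i/4$, so (1) gives $r(\hat x_i)>aw_i^2/16$. Yet the average at $\hat x_i$ is at least the average at $x'$. Thus one of the averages differs from its mean by more than $aw_i^2/64$.

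There are at most $m$ averages. Since $\sigma^2=T\Delta^4$, each is Gaussian with variance $\sigma^2/K_i\le\Delta w_i^3$. A centered Gaussian of variance $v$ has sixth moment $15v^3$, so Markov's inequality gives

$$
\mathbb P_f[\mathcal B_i]\le m\cdot\frac{15(\Delta w_i^3)^3}{(aw_i^2/64)^6}=Am\Big(\frac{\Delta}{w_i}\Big)^3. \qquad ∎
$$

### 3.3 Proof of Theorem 1

By (2), we always have $R_T\le bT$. If $\Delta\ge1$, then $\psi=T$ and we are done. Otherwise, let $\ell$ be the first index with $w_\ell\le\Delta$. Then $w_\ell>\Delta/2$. Also $K_\ell\ge T$, so no query is made after epoch $\ell$.

Consider a query $x_t$ made in epoch $j$, and let $i\le j$ be the largest index with $x^*\in M_i$. Both $x_t$ and $x^*$ lie in $M_i$, so $r(x_t)\le bw_i^2$ by (2). Moreover, either $i=j$ or $\mathcal B_i$ has occurred. Epoch $i$ contains at most $mK_i$ queries, and there are $T$ queries in all. Therefore

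$$
R_T\le\sum_{i=0}^{\ell}bw_i^2\big(mK_i+T\,\mathbf 1_{\mathcal B_i}\big). \tag{3}
$$

Taking expectations, and using Lemma 2 and $K_i\le1+T(\Delta/w_i)^3$, we get

$$
\mathbb E_f[R_T]\le bm\sum_{i=0}^{\ell}\Big(w_i^2+(1+A)\frac{T\Delta^3}{w_i}\Big)\le bm\Big(\frac43+4(1+A)\,T\Delta^2\Big).
$$

The last step uses $\sum_{i\le\ell}1/w_i<2/w_\ell<4/\Delta$. Since $T\Delta^2=\sigma\sqrt T$, the theorem holds with $C=4bm(1+A)$. ∎

**Remark.** Scarlett notes that his bound also has a version that holds with high probability over the noise. To recover it, take instead $K_i=\lceil\lambda/w_i^4\rceil$, where $\lambda=2(64/a)^2\sigma^2\log(2mT/\delta)$. Using the Gaussian tail bound in the proof of Lemma 2 gives $\mathbb P_f[\mathcal B_i]\le\delta/T$. There are at most $T$ epochs, so with probability at least $1-\delta$ none of them discards $x^*$. In that case $R_T\le b\sum_i w_i^2\min\{mK_i,T\}=O(1+\sqrt{\lambda T})$.

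## 4 Lower Bound

**Theorem 2 (Lower Bound).** *Under Assumptions 1, 2 and 4, let $\kappa=\min\{\rho_0^2,\,1/(2c_2)\}$. Fix any $T\ge1$, $\sigma>0$ and integer $N\ge2$, and any algorithm. With probability at least $(1-\delta_1)(1-\delta_2')-1/N$ over $f$,*

$$
\mathbb E_f[R_T]\ge\frac{a\kappa}{16N^2}\min\{T,\;1+\sigma\sqrt T\}.
$$

*In particular, for $N=\lceil1/(\delta_1\delta_2')\rceil$ this holds with probability at least $1-\delta_1-\delta_2'$.*

Theorem 2 of Scarlett (2018) assumes that $\sigma^2\le c_\sigma'T^{1-\zeta'}$ for some constants $c_\sigma',\zeta'>0$. Then $1+\sigma\sqrt T\le(1+\sqrt{c_\sigma'})\,T$, so our theorem gives his bound $\mathbb E_f[R_T]\ge C'(1+\sigma\sqrt T)$. Here $C'$ depends only on $c_\sigma'$ and the constants in the assumptions, including $\delta_1$ and $\delta_2'$. We obtain the probability $1-\delta_1-\delta_2'$ of the published statement, and hence also the halved probability in the errata to the arXiv version.

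### 4.1 Reduction to Disjoint Events

Call a function on $D$ *regular* if it satisfies both conditions in Assumption 2 and has a maximizer of interior type. Then $f$ is regular with probability at least $(1-\delta_1)(1-\delta_2')$.

Let $F$ be the stationary GP on the line with kernel $k$. For a length $H>0$ to be chosen, define functions on $D$ by

$$
f_j(x)=F(x+jH/N),\qquad j=0,\dots,N-1,
$$

and consider the events

$$
\mathcal S_j=\Big\{f_j\text{ is regular and }\ \mathbb E_{f_j}[R_T]<\frac{a\kappa\psi}{16N^2}\Big\}.
$$

Each $f_j$ has the law of $f$, so these events have the same probability. If they are pairwise disjoint, that probability is at most $1/N$, which proves Theorem 2.

### 4.2 Auxiliary Lemma

Disjointness will follow from a statement about two fixed functions.

**Lemma 3.** *Let $0<h\le\rho_0$ and $G:[0,1+h]\to\mathbb R$. Suppose that $f(x)=G(x)$ and $g(x)=G(x+h)$ are both regular on $D$. If $n\in\{1,\dots,T\}$ satisfies $4c_2^2(n-1)h^4\le\sigma^2$, then every algorithm has*

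$$
\max\big\{\mathbb E_f[R_T],\ \mathbb E_g[R_T]\big\}\ge\frac{anh^2}{8}.
$$

We prove the lemma in Section 4.4.

### 4.3 Proof of Theorem 2

Choose

$$
(n,H^2)=\begin{cases}(1,\ \kappa)&\text{if }\sigma\sqrt T\le1,\\[2pt] \big(T,\ \kappa\min\{1,\sigma/\sqrt T\}\big)&\text{otherwise.}\end{cases}
$$

In both cases,

$$
H\le\rho_0,\qquad 4c_2^2(n-1)H^4\le\sigma^2,\qquad nH^2\ge\kappa\psi/2.
$$

For $j<j'$, the functions $f_j$ and $f_{j'}$ differ by a shift $h\in[H/N,H]$. If both are regular, Lemma 3 shows that the expected regret on one of them is at least

$$
\frac{anH^2}{8N^2}\ge\frac{a\kappa\psi}{16N^2}.
$$

Thus $\mathcal S_j$ and $\mathcal S_{j'}$ are disjoint, as required. ∎

### 4.4 Proof of Lemma 3

Write $x_f^*,x_g^*$ for the two maximizers and $r_f,r_g$ for the two instant regret functions.

**Comparing the functions.** Since $h\le\rho_0$, both $x_f^*$ and $x_g^*+h$ lie in $[h,1]$. Each is the unique maximizer of $G$ on that interval, so $x_f^*=x_g^*+h$. By (1), for all $x\in D$,

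$$
r_f(x)+r_g(x)\ge a(x-x_f^*)^2+a(x-x_g^*)^2\ge\frac{ah^2}{2}. \tag{4}
$$

The intervals $[0,1]$ and $[h,1+h]$ overlap in an interval of positive length, so $G$ is twice differentiable on their union, with $|G''|\le c_2$. As $G'(x_f^*)=0$, we have $|G'(u)|\le c_2|u-x_f^*|$. Integrating over $[x,x+h]$ gives $|f(x)-g(x)|\le c_2h(|x-x_f^*|+h)$. Squaring and applying (1),

$$
(f(x)-g(x))^2\le2c_2^2h^2\Big(\frac{r_f(x)}{a}+h^2\Big). \tag{5}
$$

**Comparing the observations.** Let $P$ and $Q$ be the laws of $(x_1,y_1,\dots,x_{n-1},y_{n-1},x_n)$ under $f$ and $g$. We use two textbook facts:

$$
\mathrm{KL}(P\|Q)=\sum_{t=1}^{n-1}\frac{\mathbb E_f\big[(f(x_t)-g(x_t))^2\big]}{2\sigma^2},\qquad \int\min\{dP,dQ\}\ge1-\sqrt{\mathrm{KL}(P\|Q)/2}. \tag{6}
$$

The first is the chain rule (Lattimore and Szepesvári, 2020, Chapter 15). The rule for choosing queries is the same under both laws, and each observation contributes the divergence between two Gaussians of variance $\sigma^2$. The second is Pinsker's inequality (Tsybakov, 2009, Section 2.4).

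We may assume that $\mathbb E_f[R_T]<anh^2/8$, since otherwise the lemma holds. If $n=1$, then $\mathrm{KL}(P\|Q)=0$. If $n\ge2$, then (5) and (6) give

$$
\mathrm{KL}(P\|Q)\le\frac{c_2^2h^2}{\sigma^2}\Big(\frac{nh^2}{8}+(n-1)h^2\Big)\le\frac{2c_2^2(n-1)h^4}{\sigma^2}\le\frac12 .
$$

In either case, $\int\min\{dP,dQ\}\ge\frac12$. Instant regrets are nonnegative, so (4) yields

$$
\mathbb E_f[R_T]+\mathbb E_g[R_T]\ge\int\sum_{t=1}^n\big(r_f(x_t)+r_g(x_t)\big)\min\{dP,dQ\}\ge\frac{anh^2}{4}.
$$

Hence $\mathbb E_g[R_T]\ge anh^2/8$. ∎

## 5 Conclusion and Discussion

Under the assumptions of Scarlett (2018), the optimal regret of one-dimensional BO is of order $\min\{T,1+\sigma\sqrt T\}$, with the probabilities over $f$ stated in Theorems 1 and 2. Neither proof uses that the prior is Gaussian. The upper bound needs only the two quadratic bounds in Lemma 1. The lower bound needs stationarity, an interior maximizer with quadratic growth, and a bounded second derivative.

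Like Scarlett's algorithm, ours uses constants from the assumptions, and its regret bound has a large leading factor. Theorem 1 also says nothing about the exceptional sample paths. An $O(\sqrt T)$ bound on the regret averaged over the whole prior would require control of those paths, which we have not attempted.
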